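\documentclass[a4paper,11pt]{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\T}{^{\top}}
\newcommand{\tG}{\tilde G}
\newcommand{\tY}{\tilde Y}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Nor}{\mathcal{N}}

\title{A short proof that simplified models can quantify predictive uncertainty conservatively}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model that omits part of a system will often be overconfident once it has been calibrated. Mathews and Vial showed that, in linear Gaussian problems, this can be avoided by changing the prior alone. Under a rank condition, a compensated prior reproduces the optimal posterior. Under a structural condition, a partly flat prior gives conservative predictions. This paper proves both results in full by driving the simplified model and the reference model with the same random variables. With the compensated prior, the two models then have identical data and predictions. With the partly flat prior, a single random vector is both the spread that the simplified model reports and the error that it makes. No precision matrices, matrix inversion identities or singular value computations are needed, and the prior and noise covariances may be singular. The same argument shows that the structural condition is necessary if the guarantee is to hold for every reference prior.
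\end{abstract}

\section{Introduction}

This paper concerns the reliability of the uncertainty that a simplified model attaches to its predictions. In groundwater hydrology and similar fields, the model that is calibrated has far fewer parameters than the system it describes. The omitted features still affect the measurements, so the retained parameters absorb their effect, and the resulting posterior can be too narrow.

Mathews and Vial \cite{MV} gave two calibration schemes that avoid this, each with a condition under which it succeeds. The two guarantees, Propositions 3 and 4 of \cite{MV}, form the main result of that paper. The second, for the \emph{data driven} scheme, is the more substantial, as it involves a prior of infinite variance. The aim here is to give a simpler proof of both.

\subsection{Related Work}

A common response to model error is to represent it by a further random term. This is done in the calibration of computer simulators \cite{KO} and in the approximation error approach to inverse problems \cite{KS,SH}. Goal-oriented inference \cite{LW,Sp} instead reduces the parameter space according to the data and the predictions required.

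Within hydrology, Moore and Doherty \cite{MD} split the predictive error of a calibrated model into a nullspace term and a measurement noise term. The effect of simplifications on this error was studied in \cite{DC,WDH}. The schemes and sufficient conditions considered below build on that work and are all due to \cite{MV}, which contains the only earlier proofs known to the present author.

Within statistics, the idea used here for the infinite variance limit is classical. A \emph{pivot} is a function of the data and the unknowns whose distribution does not involve the unknown parameter. In invariant problems, Fisher's pivoting gives the same predictions as a right Haar prior \cite{ES}, and suitable predictive regions then have exact coverage \cite{SMG}. Related facts link flat priors to best linear unbiased prediction \cite{De} and to filtering with unknown inputs \cite{BHA}. None of these results is invoked below. The point added here is that the pivot of the simplified model is also the prediction error in the reference model.

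\subsection{Approach and Contributions}

A calibration scheme depends on its prior only through a covariance matrix. It can therefore be analysed with any random vector $w$ that has this covariance, including one built from the parameters of the reference model. Each proof below starts by choosing such a $w$.

The gain is largest for the data driven scheme. The proof in \cite{MV} finds the limit of the prior precision. It then converts the estimator and the posterior covariance with two matrix inversion identities, and evaluates both with a singular value decomposition. Lastly it expands the prediction error into modelled and unmodelled parts and computes a second covariance to compare with the first. This route inverts both the noise covariance and a block of the prior covariance.

Here these steps are replaced by two equations with a common term $e$:
\begin{align*}
\text{simulated prediction} &= A\,(\text{simulated data}) + e,\\
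\text{actual prediction} &= A\,(\text{actual data}) + e.
\end{align*}
As the prior becomes flat, the simulated data carry no information about $e$. The first equation then says that the scheme reports the distribution of $e$ as its uncertainty, and the second says that $e$ is its error.

Section \ref{sec:problem} sets out the problem and Section \ref{sec:simp} describes the simplified schemes. Section \ref{sec:naive} treats the naive scheme, so that every proposition of \cite{MV} is covered. The main results are stated in Section \ref{sec:main}, with a converse, and are discussed in Section \ref{sec:disc}. Appendix \ref{app:ex} contains an example. The proofs of the main results, in Appendices \ref{app:comp} and \ref{app:data}, do not use Section \ref{sec:naive} or each other.

\section{Problem Definition}
\label{sec:problem}

The reference model relates the data $d$ and the predictions $p$ to the system parameters $x$ by
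\begin{equation}
d = Gx+\delta, \qquad p = Yx+\rho .
\label{eq:ref}
\end{equation}
The vectors $x$, $\delta$ and $\rho$ are independent and Gaussian with mean zero. Throughout, $\Sigma_a=\Cov(a)$ and $\Sigma_{ab}=\Cov(a,b)$, and a superscript $+$ denotes the pseudoinverse.

\subsection{Optimal Prediction}

Let $a$ and $b$ be jointly Gaussian with mean zero, and let $\Sigma_b$ be invertible. The standard conditioning formula is
\begin{equation}
a \mid b=y \;\sim\; \Nor\bigl(\Sigma_{ab}\Sigma_b^{-1}y,\;\; \Sigma_a-\Sigma_{ab}\Sigma_b^{-1}\Sigma_{ab}\T\bigr),
\label{eq:cond}
\end{equation}
in which the covariance is that of the residual $a-\Sigma_{ab}\Sigma_b^{-1}b$. The \emph{optimal posterior} is the case $a=p$, $b=d$. As in \cite{MV}, the data covariance is taken to be invertible whenever a posterior is defined by this formula. Other covariances may be singular.

\subsection{Conservativeness}

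\begin{defn}[Conservative Scheme]
A scheme that reports $\Nor(\hat\mu(d),\hat\Sigma)$ as its posterior for $p$ is conservative if, under the reference model,
\begin{equation}
\hat\Sigma \;\succeq\; \Ex\bigl\{(p-\hat\mu(d))(p-\hat\mu(d))\T\bigr\}.
\label{eq:cons}
\end{equation}
\end{defn}

This is Definition 5 of \cite{MV}, with the expectation over $p$ given $d$ and the expectation over $d$ written as one.

\section{Model Simplifications}
\label{sec:simp}

A simplification is a matrix $C$ of full column rank, and the simplified model has matrices $\tG=GC$ and $\tY=YC$. Let the columns of $D$ be an orthonormal basis for the nullspace of $C\T$. Then $C^+C=I$ and $CC^++DD\T=I$, so that
\[
x=Cv+Du, \qquad\text{where}\quad v=C^+x,\quad u=D\T x .
\]
The modelled part $v$ and the unmodelled part $u$ are linear in $x$. They are therefore jointly Gaussian with mean zero, and $\Sigma_v=C^+\Sigma_x(C^+)\T$, $\Sigma_u=D\T\Sigma_xD$, $\Sigma_{vu}=C^+\Sigma_xD$. This is Proposition 1 of \cite{MV}.

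The data may be passed through a filtering matrix $F$ before calibration. Write
\[
d'=Fd,\qquad \delta'=F\delta,\qquad H=F\tG ,
\]
with $F=I$ unless a filter is specified.

\begin{defn}[Scheme with a Given Prior]
\label{def:scheme}
Let $w\sim\Nor(0,S)$ be independent of $(\delta,\rho)$, and define the simulated data and predictions
\[
d_w=Hw+\delta', \qquad p_w=\tY w+\rho .
\]
For an observed value of $d'$, the scheme with prior $S$ reports the distribution of $p_w$ given that $d_w$ takes this value. Its estimator matrix $E$ is defined by $\Ex\{w\mid d_w\}=Ed_w$.
\end{defn}

By \eqref{eq:cond}, the outputs of this scheme are
\[
E=SH\T(HSH\T+\Sigma_{\delta'})^{-1},\qquad
\hat\mu=\tY Ed',\qquad
\hat\Sigma=\tY(S-EHS)\tY\T+\Sigma_\rho ,
\]
which are the formulas that define the schemes in \cite{MV}. They involve $w$ only through $S$, so the dependence between $w$ and $x$ can be chosen freely.

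\section{Naive Calibration}
\label{sec:naive}

\begin{defn}[Naive Scheme]
The naive scheme is the scheme with prior $S=\Sigma_v$.
\end{defn}

\begin{prop}[Performance of Naive Scheme]
\label{prop:naive}
Let $E$ and $\Nor(\hat\mu,\hat\Sigma)$ be the estimator matrix and posterior of the naive scheme, and let $M=YD-\tY EGD$.
\begin{enumerate}
\item If $GD=0$ and $YD=0$, the scheme reports the optimal posterior.
\item If $M=0$, the scheme is conservative.
\item If $u$ and $v$ are independent, the right side of \eqref{eq:cons} equals $\hat\Sigma+M\Sigma_uM\T$. The scheme is then non-conservative exactly when $M\Sigma_uM\T\neq0$.
\end{enumerate}
\end{prop}
\noindent The proof is in Appendix \ref{app:naive}.

This is Proposition 2 of \cite{MV} with one correction. Part 3 is stated there under the hypotheses $M\neq0$ and $\Sigma_u\neq0$. These suffice when $\Sigma_x$ is positive definite, because $\Sigma_u$ is then positive definite too. They do not suffice for singular priors. For example, let $C=(1,0,0)\T$, $G=(1,0,0)$, $Y=(1,1,0)$ and $\Sigma_x=\operatorname{diag}(1,0,1)$. With $u=(x_2,x_3)\T$, one has $M=(1,0)$ and $\Sigma_u=\operatorname{diag}(0,1)$, yet $M\Sigma_uM\T=0$.

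\section{Overcoming Simplifications through the Prior}
\label{sec:main}

\subsection{Compensated Predictions}

The first scheme chooses the prior so that the retained parameters stand in for the omitted ones.

\begin{defn}[Optimally Compensated Scheme]
Let $Z=\left[\begin{smallmatrix}G\\Y\end{smallmatrix}\right]$ and $R=(ZC)^+Z$. The optimally compensated scheme is the scheme with prior $S=R\Sigma_xR\T$.
\end{defn}

\begin{prop}[Performance of Compensated Scheme; {\cite[Proposition 3]{MV}}]
\label{prop:comp}
If $\rank(ZC)=\rank(Z)$, the optimally compensated scheme reports the optimal posterior for every dataset.
\end{prop}
\noindent The proof is in Appendix \ref{app:comp}.

\subsection{Data Driven Predictions}

The second scheme discards all prior information about the parameter combinations that the filtered data determine. Suppose that $H$ has full row rank, so that $H^+=H\T(HH\T)^{-1}$. Let the columns of $V_1$ and $V_2$ be orthonormal bases for the rowspace and nullspace of $H$. The orthogonal projectors onto these spaces are
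\[
P=V_1V_1\T=H^+H, \qquad W=V_2V_2\T=I-P .
\]

\begin{defn}[Data Driven Scheme]
The outputs $E$, $\hat\mu$ and $\hat\Sigma$ of the data driven scheme are the limits, as $\alpha\to\infty$, of those of the scheme with prior $S_\alpha=\alpha P+W\Sigma_vW$.
\end{defn}

\begin{prop}[Performance of Data Driven Scheme; {\cite[Proposition 4]{MV}}]
\label{prop:data}
Let $H=F\tG$ have full row rank.
\begin{enumerate}
\item The limits exist, and are $E=H^+$, $\hat\mu=\tY H^+d'$ and
\begin{equation}
\hat\Sigma=\tY W\Sigma_vW\tY\T+\tY H^+\Sigma_{\delta'}(\tY H^+)\T+\Sigma_\rho .
\label{eq:cov}
\end{equation}
\item If there are matrices $A$ and $B$ such that
\begin{equation}
Y=AFG+BV_2\T C^+ ,
\label{eq:struct}
\end{equation}
then $p-\hat\mu\sim\Nor(0,\hat\Sigma)$ under the reference model. In particular the scheme is conservative, with equality in \eqref{eq:cons}.
\end{enumerate}
\end{prop}
\noindent The proof is in Appendix \ref{app:data}.

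In \cite{MV} the matrix $H^+$ is also written in its usual form $V_1S_1^{-1}U_1\T$, where $H=U_1S_1V_1\T$ is a compact singular value decomposition. The statement there prints $d$ and $\Sigma_\delta$ in part 1. The filtered versions used here are the ones that the dimensions require and that the proof in \cite{MV} derives.

Condition \eqref{eq:struct} does not involve $\Sigma_x$, so the guarantee holds for every reference prior. The following addition to \cite{MV} shows that no weaker condition has this property.

\begin{prop}[Necessity of the Structural Condition]
\label{prop:conv}
Let $H$ have full row rank. If the data driven scheme is conservative when $\Sigma_x=I$, then \eqref{eq:struct} holds for some $A$ and $B$.
\end{prop}
\noindent The proof is in Appendix \ref{app:conv}.

\subsection{Summary}

The two schemes succeed for different reasons. The compensated model can be made to reproduce the pair $(d,p)$, and so it has the correct posterior for each dataset. The data driven model can be made to reproduce the difference $p-Ad'$, and so it describes its own error correctly on average over datasets.

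\section{Discussion and Conclusions}
\label{sec:disc}

The guarantees of \cite{MV} have been obtained from the conditioning formula \eqref{eq:cond} and one choice of $w$ for each scheme. For the data driven scheme, the only covariance inverted is that of the simulated data, which is positive definite by construction. Noise-free measurements and exactly known parameter combinations therefore need no separate treatment.

The proof also shows how little is required of the reference model. Suppose that $\tY=AH+BV_2\T$, and that the actual data and predictions satisfy
\[
d'=g+\delta',\qquad p=Ag+BV_2\T v+\rho
\]
for an arbitrary random vector $g$. Then $g$ cancels from $p-Ad'$, and the conclusion of Proposition \ref{prop:data}(2) is unchanged. In particular, $g$ may be any nonlinear function of $x$. This is a small step toward the nonlinear theory called for in \cite{MV}. Simplified models that are themselves nonlinear are not covered.

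\appendix

\section{Example: Head Prediction in an Aquifer}
\label{app:ex}

The linearized aquifer of \cite[Appendix A]{MV} can be described by three increments: the boundary head $h$, the head difference $a$ between the boundary and an observation well, and the head difference $b$ between the well and the prediction point. Here $h$ is independent of $(a,b)$, and
\[
d=h+a+\delta,\qquad p=h+a+b .
\]
The simplified model omits $h$, so that $d_w=w_1+\delta$ and $p_w=w_1+w_2$.

The naive scheme corresponds to $w=(a,b)$. Its mean is $kd$, with $k=(\Sigma_a+\Sigma_{ab})/(\Sigma_a+\Sigma_\delta)$, and it understates its mean squared error by $(1-k)^2\Sigma_h$.

The compensated scheme corresponds to $w=(h+a,b)$, for which $d_w=d$ and $p_w=p$.

The data driven scheme corresponds to $w=(\sqrt\alpha\,\xi,b)$, with $\xi$ an independent standard normal variable. In this case
\[
p_w-d_w=b-\delta=p-d .
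\]
For large $\alpha$, the value of $d_w=\sqrt\alpha\,\xi+\delta$ says almost nothing about $b-\delta$. In the limit the scheme reports $\Nor(d,\Sigma_b+\Sigma_\delta)$, whose variance is that of its actual error.

\section{Proof of Proposition \ref{prop:naive}}
\label{app:naive}

\begin{proof}
Take $w=v$. Then $d=d_w+GDu$ and $p=p_w+YDu$. In part 1 the pairs $(d,p)$ and $(d_w,p_w)$ coincide, and hence so do the posteriors. In general,
\[
p-\tY Ed=(p_w-\tY Ed_w)+Mu .
\]
The bracketed term is the residual of $p_w$ given $d_w$, so it has mean zero and covariance $\hat\Sigma$. This gives part 2. That term is a function of $(v,\delta,\rho)$, so in part 3 it is independent of $u$, and the two covariances add.
\end{proof}

\section{Proof of Proposition \ref{prop:comp}}
\label{app:comp}

\begin{proof}
Take $w=Rx$. The column space of $ZC$ lies in that of $Z$ and has the same dimension, so the two are equal. As $ZC(ZC)^+$ is the projector onto this space, $ZCw=Zx$. That is, $(d_w,p_w)=(d,p)$, and the posteriors coincide.
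\end{proof}

\section{Proof of Proposition \ref{prop:data}}
\label{app:data}

\begin{proof}
Let $\xi\sim\Nor(0,I)$ be independent of $(x,\delta,\rho)$, and take $w=\sqrt\alpha\,P\xi+Wv$, which has covariance $S_\alpha$. Since $HP=H$ and $HW=0$, the simulated data are $d_w=\sqrt\alpha\,H\xi+\delta'$. Since $H^+H=P$,
\begin{equation}
\begin{aligned}
w&=H^+d_w+r, &\qquad r&:=Wv-H^+\delta',\\
p_w&=\tY H^+d_w+e, & e&:=\tY r+\rho .
\end{aligned}
\label{eq:pivot}
\end{equation}

The pair $(r,e)$ does not involve $\alpha$ and is independent of $\xi$, so its covariance with $d_w$ does not depend on $\alpha$. On the other hand $\Cov(d_w)\succeq\alpha HH\T\succ0$, so $\Cov(d_w)^{-1}\to0$. By \eqref{eq:cond}, given any fixed value of $d_w$, the conditional mean and covariance of $(r,e)$ tend to the unconditional ones. Thus \eqref{eq:pivot} gives, in the limit,
\[
E=H^+,\qquad \hat\mu=\tY H^+d',\qquad \hat\Sigma=\Cov(e).
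\]
The three terms of $e=\tY Wv-\tY H^+\delta'+\rho$ are independent, which yields \eqref{eq:cov} and proves part 1.

Now assume \eqref{eq:struct}. Multiplying it on the right by $C$ gives $\tY=AH+BV_2\T$. Hence $\tY H^+=A$, because $HH^+=I$ and $V_2\T H^+=0$. Likewise $\tY W=BV_2\T$, because $HW=0$ and $V_2\T W=V_2\T$. By \eqref{eq:ref} and \eqref{eq:struct},
\[
p-\hat\mu=p-Ad'=BV_2\T v-A\delta'+\rho=e .
\]
As $e\sim\Nor(0,\hat\Sigma)$, this proves part 2.
\end{proof}

\section{Proof of Proposition \ref{prop:conv}}
\label{app:conv}

\begin{proof}
Let $L=Y-\tY H^+FG-\tY WC^+$. With $e$ as in \eqref{eq:pivot},
\[
p-\hat\mu=e+Lx, \qquad LC=\tY(I-P-W)=0 .
\]
When $\Sigma_x=I$, it follows that $\Cov(Lx,v)=LC(C\T C)^{-1}=0$. So $Lx$ is uncorrelated with $e$, and the right side of \eqref{eq:cons} equals $\hat\Sigma+LL\T$. Conservativeness forces $L=0$, which is \eqref{eq:struct} with $A=\tY H^+$ and $B=\tY V_2$.
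\end{proof}

\end{document}
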